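\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\method}{\textsc{W-Cube}\xspace}
\newcommand{\dcube}{\textsc{D-Cube}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\tM}{\widetilde M}

\begin{document}
\title{Dense-Subtensor Mining in Linear Memory:\\ An Optimal Single Scan and a Few-Scan Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How dense a subtensor can we find in an $N$-way tensor on disk, if memory holds only a few words for each of its $n$ attribute values? How many times must the disk be read? \dcube, due to Shin, Hooi, Kim and Faloutsos, guarantees approximation ratio $\theta N$ with $O(N\log_\theta L)$ scans, where $L$ is the largest attribute cardinality. Ratios near $1$ are known, but they have required either logarithmically many scans or a sample about $N\log n$ times larger than the memory of \dcube.

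We present \method, which keeps the $O(n)$ memory and is
(1) {\bf Nearly Exact}: it attains $1-\eps$ times the maximum density in $O(\eps^{-2}\log(N/\eps))+\log^*L$ scans;
(2) {\bf Accurate in One Scan}: a single scan gives ratio $\ln N+O(\log\log n)$; and
(3) {\bf Optimal in One Scan}: with $K\le N$ times more memory, the best possible ratio is $\ln(N/K)\pm O(\log\log n)$.
We also prove that in near-linear memory the ratio and the number of scans cannot both be constants independent of $N$.
\end{abstract}

\section{Introduction}

Suppose that the entries of a tensor can only be read sequentially, and that we can remember a few numbers per attribute value. How close can we get to its densest subtensor?

Shin, Hooi, Kim and Faloutsos \cite{dcube} studied this setting because dense subtensors reveal coordinated behavior, such as review fraud and network attacks, in data too large for memory. Their main theorem \cite[Theorem~3]{dcube} states that \dcube finds a subtensor whose arithmetic average mass is at least $1/(\theta N)$ of the maximum. Here $N$ is the order of the tensor and $\theta\ge1$ is a parameter. The method uses $O(n)$ words and $O(N\min(\log_\theta L,L))$ scans, where $n$ is the total number of attribute values and $L$ is the largest number in one attribute.

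Two general techniques bring the ratio down to $1+\eps$. Iterative methods do so with a number of scans that grows like $\log n$. Sampling does so in one scan, but it stores about $\eps^{-2}n\log n$ tuples of $N$ words each, while $O(n)$ words hold only $O(n/N)$ tuples. We show how to avoid both costs, and we determine what one scan can achieve.

\begin{table}[t]
\centering\small
\caption{Guarantees for the arithmetic average mass. The rows marked $\dagger$ are iteration bounds stated for graphs; we count an iteration as a scan and do not charge for their state.}
\begin{tabular}{llll}
\toprule
Method & Ratio & Scans & Memory (words)\\
\midrule
\dcube \cite{dcube} & $\theta N$ & $O(N\min(\log_\theta L,L))$ & $O(n)$\\
Multiplicative weights$^\dagger$ \cite{bgm} & $1+\eps$ & $O(\eps^{-2}\log n)$ & --\\
Area convexity$^\dagger$ \cite{ne} & $1+\eps$ & $O(\eps^{-1}\log n)$ & --\\
Sampling \cite{ehw,mtvv,mpptx} & $1+\eps$ & $1$ & $O(\eps^{-2}Nn\log n)$\\
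\midrule
\method (Theorem~\ref{thm:one}) & $\ln N+O(\log\log n)$ & $1$ & $O(n)$\\
\method (Theorem~\ref{thm:few}) & $1+\eps$ & $O(\eps^{-2}\log(N/\eps))+\log^*L$ & $O(n)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}

Our method, \method, pours the mass of each tuple onto its least loaded values. Either the loads expose a dense subtensor, or little mass rises high and that part can be sampled within the memory budget.
\begin{itemize}
\item {\bf Nearly Exact:} With $O(n)$ words, \method attains $1-\eps$ times the maximum density in $O(\eps^{-2}\log(N/\eps))+\log^*L$ scans (Theorem~\ref{thm:few}). To our knowledge, no constant ratio was known with $O(n)$ words and $o(\log n)$ scans, even for $N=2$.
\item {\bf Accurate in One Scan:} With $O(Kn)$ words, $1\le K\le N$, one scan gives ratio $\ln(N/K)+O(\log\log n)$ (Theorem~\ref{thm:one}).
\item {\bf Optimal in One Scan:} Every single-scan algorithm with $Kn$ bits has ratio at least $\ln(N/K)-O(\log\log N)$ (Theorem~\ref{thm:lb}). In particular, the optimal single-scan ratio in $n\,\mathrm{polylog}\,n$ memory is $\ln N\pm O(\log\log N)$.
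\item {\bf Necessarily Order-Dependent:} In $n\,\mathrm{polylog}\,n$ memory, no constant number of scans gives a constant ratio for all $N$ (Theorem~\ref{thm:multi}).
\end{itemize}
The two algorithms are randomized, and the lower bounds hold for randomized algorithms. The deterministic part of \method already improves the guarantee of \dcube (Theorem~\ref{thm:det}).

\subsection{Related Work}

{\bf Dense Subgraphs and Subtensors.}
Our problem is the densest subhypergraph problem on $N$-partite hypergraphs. In memory it is solved exactly by flows \cite{goldberg,ggt}, and fast approximation schemes are known \cite{cqt,bbcg}. Greedy peeling has ratio $N$ \cite{mzoom}, a bound refined in \cite{drn}. Peeling in batches, as \dcube does, goes back to \cite{bkv} for graphs. Iterative schemes appear in \cite{bgm,ne}. A deterministic single-pass $O(\log n)$-approximation for graphs appears in \cite{mpqr}.

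{\bf Sampling and Shrinking.}
Our sampling estimates follow \cite{ehw,mtvv,mpptx}. For directed graphs, Mitrovi\'c and Pan \cite{mp} discard the first edges at each vertex and sample the rest. Our single scan has the same outline, with water-filling as the filter. Grigorescu and Taziki \cite{gt} obtain a linear-time scheme for graphs by repeatedly shrinking the vertex set while keeping most of an optimal solution. We use that strategy with different shrinking steps. A schedule of $\log^*$ elimination rounds is familiar from best-arm identification \cite{aaak}.

{\bf Water-Filling.}
Azar, Naor and Rom \cite{anr} showed that the randomized competitive ratio of online load balancing is $\ln n+O(1)$. Kapralov \cite{kapralov} ran water-filling for several passes to find matchings and compared the loads with a gamma distribution. Our pouring rule is his. Lemmas~\ref{lem:high} and~\ref{lem:low} are exponential-moment versions of that comparison, and we regard Theorem~\ref{thm:det} as an adaptation of these works.

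{\bf Streaming Lower Bounds.}
Our gadget is a finite-field version of the Ruzsa--Szemer\'edi graphs of \cite{flnrrs,gkk}. Nesting such gadgets in phases is due to Kapralov \cite{kapralov}. Hierarchies of gadgets of decreasing size were used for multi-pass matching in \cite{kn,lnns}, and our pointer-chasing argument follows \cite{nw,yehudayoff}. The load-balancing bounds of \cite{abllw} concern outputting an assignment when incidences arrive separately. Here each tuple arrives whole, and the output is only a set of values.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:method} describes and analyzes \method. Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Problem Definition}\label{sec:prelim}

\subsection{Notations and Concepts}
A tensor has $N\ge2$ attributes with disjoint domains $\mathcal R_1,\dots,\mathcal R_N$. Let $V$ be their union, $n=|V|$, and $L=\max_i|\mathcal R_i|\ge2$, so that $N\le n\le NL$. A \emph{tuple} $t\subseteq V$ has one value from each domain and a mass $w_t>0$. There is at least one tuple. The tensor is \emph{binary} if all masses are $1$. A set $S\subseteq V$ specifies a \emph{subtensor}, of mass $M(S)=\sum_{t\subseteq S}w_t$. Any such mass function is supermodular:
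\[M(S\cap T)+M(S\cup T)\ge M(S)+M(T).\]
We write $[k]=\{1,\dots,k\}$ and $y^+=\max(y,0)$. The number of times $\ln$ must be applied to $L$ to reach a value at most $1$ is $\log^*L$.

\subsection{Density Measure}
\begin{definition}[Arithmetic Average Mass \cite{mzoom,dcube}]
Let $d(S)=M(S)/|S|$, with $d(\emptyset)=0$. The arithmetic average mass of $S$ is $\rho_{ari}(S)=N\,d(S)$.
\end{definition}
The factor $N$ cancels in ratios, so we work with $d$. Let $\lambda=\max_Sd(S)$, and fix a maximizer $S^*$. It contains a tuple, so $|S^*|\ge N$.

\subsection{Problem Definition}
\begin{problem}[Densest Subtensor by Sequential Scans]
{\bf (1) Given:} the domains, and a read-only stream of the tuples in arbitrary order. {\bf (2) Find:} a set $S$ with $d(S)\ge\lambda/\alpha$, for a ratio $\alpha$ as small as possible.
\end{problem}
The output is computed from the memory after the last scan. As in \cite{dcube}, a word holds an attribute value or a number. Our lower bounds count bits, and Section~\ref{sec:compare} relates the two units.

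\subsection{Standard Inequalities}
Mutual information $I(\cdot\,;\cdot)$ is measured in bits.
\begin{itemize}
\item[(F1)] (Chernoff.) Let $Y$ be a sum of independent nonnegative variables, each either constant or at most $a$. If $\mathbb EY\le\mu$ and $0<\delta\le1$, then $\Pr[|Y-\mathbb EY|\ge\delta\mu]\le2e^{-\delta^2\mu/(3a)}$.
\item[(F2)] If $Z_1,\dots,Z_m$ are independent, then $\sum_iI(Z_i;Y)\le I(Z_1,\dots,Z_m;Y)$.
\item[(F3)] (Data processing.) If an event determined by $(Z,Y)$ has probability at most $\delta<1$ under the product of the marginals, then its true probability is at most $(I(Z;Y)+1)/\log_2(1/\delta)$.
\end{itemize}

\section{Proposed Method}\label{sec:method}

\subsection{Algorithm}

\subsubsection{Water-Filling (Algorithm~\ref{alg:fill})}
Each value $v$ has a load $\ell_v$. Let $\ell^j_v$ be its load after $j$ scans. For real $h$ put
\[S_j(h)=\{v:\ell^j_v>h\},\qquad F_j(h)=\sum_{v\in V}(\ell^j_v-h)^+.\]

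\begin{algo}[Deterministic, $p$ scans]\label{alg:fill}\leavevmode
\begin{enumerate}
\item Set all loads to $0$.
\item Scan the stream $p$ times. On reading $t$, find the level $y$ with $\sum_{v\in t}(y-\ell_v)^+=w_t$, and set $\ell_v\leftarrow\max(\ell_v,y)$ for all $v\in t$.
\item Let $\tau$ be the maximum of $(F_j(h)-F_{j-1}(h))/|S_j(h)|$ over $j\in[p]$ and $h\ge0$ with $S_j(h)\ne\emptyset$. Return $\tau$ and a set $A=S_j(h)$ attaining it.
\end{enumerate}
\end{algo}

Let $w^j_t(h)\in[0,w_t]$ be the mass that $t$ pours above height $h$ in scan $j$, that is, the increase it causes in $\sum_v(\ell_v-h)^+$. If this is positive, then the level of $t$ exceeds $h$, and so do all its loads afterwards. Hence
\begin{equation}\label{eq:pour}
\sum_tw^j_t(h)=F_j(h)-F_{j-1}(h),\qquad w^j_t(h)>0\ \Longrightarrow\ t\subseteq S_j(h).
\end{equation}
It follows that
\begin{equation}\label{eq:tau}
0<\tau\le d(A)\le\lambda,\qquad F_j(h)-F_{j-1}(h)\le\tau|S_j(h)|\quad\text{for all real }h.
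\end{equation}
For $h<0$, the last inequality follows from the case $h=0$, which has the same left side.

\subsubsection{Detection in One Scan (Algorithm~\ref{alg:one})}
We want to sample the mass poured above height $\alpha\tau$, at a rate proportional to $1/\tau$. Since $\tau$ is known only at the end, each tuple gets a key: the largest value of $\tau$ for which it would be sampled. Write $w_t(h)=w^1_t(h)$. For a memory parameter $K\ge1$, put
\[\Lambda=\ln\Big(3+\frac{N\ln(30L)}K\Big),\qquad\alpha=\Lambda+2\ln\Lambda,\qquad\beta=3(\alpha+3)^2\ln(30L).\]

\begin{algo}[One scan]\label{alg:one}\leavevmode
\begin{enumerate}
\item Run Algorithm~\ref{alg:fill} with $p=1$. For each $t$, draw $\xi_t$ uniformly from $(0,1]$, and let its key be the $z>0$ with $\xi_tz=\beta w_t(\alpha z)$. Keep the $\lceil1000Kn/N\rceil$ tuples with the largest keys, together with their functions $w_t(\cdot)$.
\item Give each kept tuple with key at least $\tau$ the mass $\max(w_t(\alpha\tau),\tau/\beta)$, and discard the others. Let $\tM$ be the resulting mass function.
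\item Find $\tilde A$ maximizing $\tM(S)/|S|$, and let $\tilde\tau$ be the maximum. Return $\tilde A$ if $\tilde\tau\ge2\tau$, and $A$ otherwise.
\end{enumerate}
\end{algo}
The key exists and is unique because $w_t(\cdot)$ is continuous and nonincreasing, with $w_t(0)>0$.

\subsubsection{Nearly Exact Detection (Algorithm~\ref{alg:few})}
Here water-filling shrinks the set of candidate values until memory holds many tuples per candidate. After that, each sample makes the number of tuples per candidate exponentially larger. For $0<\eps<1$, put
\[s=\frac\eps4,\quad a_0=\frac{20}\eps,\quad a_{i+1}=e^{a_i},\quad m=\Big\lceil\frac nN\Big\rceil,\quad n_i=\frac m{a_i^4},\quad p=\Big\lceil\frac8{s^2}\ln(Na_0^4)\Big\rceil.\]

\begin{algo}[Approximation scheme]\label{alg:few}\leavevmode
\begin{enumerate}
\item Run Algorithm~\ref{alg:fill}, and set $U_0=S_p((1+s)p\tau)$.
\item For $i=0,\dots,\log^*L-1$, set $U_{i+1}=U_i$ if $|U_i|\le n_{i+1}$. Otherwise:
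\begin{enumerate}
\item In one scan, draw $m$ independent tuples from those inside $U_i$, with probabilities proportional to their masses. Give each draw mass $M(U_i)/m$, and call the resulting mass function $\tM$. If $M(U_i)=0$, let $\tM=0$.
\item Find $z\ge0$ and two maximizers $U_{i+1},A_i$ of $\tM(S)-z|S|$ over $S\subseteq U_i$, such that $|U_{i+1}|\le n_{i+1}<|A_i|$.
\end{enumerate}
\item In one more scan, compute the densities of $A$ and all $A_i$. Return the densest of these sets.
\end{enumerate}
\end{algo}
The pair in step 2(b) exists. Indeed, $U_i$ is a maximizer at $z=0$, and $\emptyset$ is a maximizer for large $z$. By continuity, the best set of size at most $n_{i+1}$ and the best larger set tie at some $z\ge0$.

\subsection{Analyses}

\subsubsection{Complexity Analyses}
\begin{lemma}[Scans and Memory]\label{lem:cost}
Algorithms~\ref{alg:fill}, \ref{alg:one} and~\ref{alg:few} make at most $p$, $1$ and $p+\log^*L+1$ scans, and use $O(n)$, $O(Kn)$ and $O(n)$ words, respectively. Their time per scan is polynomial.
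\end{lemma}
\begin{proof}
The scan counts are immediate. The numerator defining $\tau$ is nonincreasing in $h$, and the denominator changes only at the loads $\ell^j_v$. It therefore suffices to try $h=0$ and these loads after scan $j$, using two load vectors.

A function $w_t(\cdot)$ is described by $w_t$ and the $N$ loads before pouring, so a kept tuple takes $O(N)$ words. The draws in Algorithm~\ref{alg:few} use $m$ weighted reservoirs. Its candidate sets have total size at most $2n+\sum_{i\ge1}n_i=O(n)$.

Finally, maximizing $\tM(S)-z|S|$ is a minimum-cut problem whose size is linear in $n$ and the stored sample. The usual search over the breakpoints in $z$ finds $\tilde A$, or the pair in step 2(b), with $O(n)$ such cuts \cite{goldberg,ggt}.
\end{proof}

\subsubsection{Accuracy of Water-Filling}
Let $\psi(x)=1+\sqrt{2x}+x$.

\begin{lemma}[Few Values Rise High]\label{lem:high}
Let $x>0$ and $H=\psi(x)p\tau$. There is $\eta>0$ with $\sum_ve^{\eta(\ell^p_v-H)}\le ne^{-px}$. In particular, $|S_p(H)|\le ne^{-px}$.
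\end{lemma}
\begin{proof}
Choose $\eta$ with $\eta\tau=1-1/\psi(x)$, and let $\Phi_j=\sum_ve^{\eta\ell^j_v}$. For every real $\ell$,
\[\int_{\mathbb R}\eta^2e^{\eta h}(\ell-h)^+\,dh=e^{\eta\ell}=\int_{-\infty}^{\ell}\eta e^{\eta h}\,dh.\]
Integrating \eqref{eq:tau} against $\eta^2e^{\eta h}$ thus gives $\Phi_j-\Phi_{j-1}\le\eta\tau\Phi_j$. Hence $\Phi_p\le n\psi(x)^p$. Now $\psi(x)\le e^{\sqrt{2x}}$ and $\eta H=p(\sqrt{2x}+x)$, so $\Phi_pe^{-\eta H}\le ne^{-px}$.
\end{proof}

\begin{lemma}[Most of the Optimum Rises High]\label{lem:low}
If $0<s\le1$ and $H\le p\lambda/(1+s)$, then
\[M(S^*\cap S_p(H))\ge\big(1-s^{-1}e^{-ps^2/8}\big)\lambda|S^*|.\]
\end{lemma}
\begin{proof}
Let $E_j(h)=\sum_{v\in S^*}(h-\ell^j_v)^+$. By \eqref{eq:pour}, a tuple inside $S^*$ but not inside $S_j(h)$ pours all its mass into $S^*$, below height $h$, in scan $j$. Therefore
\begin{equation}\label{eq:low}
E_{j-1}(h)-E_j(h)\ \ge\ M(S^*)-M(S^*\cap S_j(h))\ \ge\ \lambda|S^*\setminus S_j(h)|,
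\end{equation}
where the second inequality uses the optimality of $S^*$.

Put $\eta=s/\lambda$ and $\Psi_j=\sum_{v\in S^*}e^{-\eta\ell^j_v}$. Integrating \eqref{eq:low} against $\eta^2e^{-\eta h}$ gives $\Psi_{j-1}-\Psi_j\ge s\Psi_j$. Hence $\Psi_{p-1}\le(1+s)^{1-p}|S^*|$. The first inequality in \eqref{eq:low} and the bound $y^+\le e^{\eta y}/(e\eta)$ now give
\[M(S^*)-M(S^*\cap S_p(H))\le E_{p-1}(H)\le\frac{1+s}{es}\,\lambda|S^*|\,e^{-p\left(\ln(1+s)-\frac s{1+s}\right)}.\]
Finally, $1+s\le e$, and $\ln(1+s)-\frac s{1+s}=\int_0^s\frac y{(1+y)^2}\,dy\ge s^2/8$.
\end{proof}

\begin{theorem}[Deterministic Guarantee]\label{thm:det}
For every $N$ and $p$, Algorithm~\ref{alg:fill} has ratio at most $1+\sqrt{2(\ln L)/p}+(\ln L)/p$.
\end{theorem}
\begin{proof}
Tuples inside $S^*$ pour only into $S^*$, so the average final load on $S^*$ is at least $p\lambda$. Jensen's inequality and Lemma~\ref{lem:high} with $x=(\ln L)/p$ give $|S^*|e^{\eta(p\lambda-H)}\le n/L\le N\le|S^*|$. Thus $p\lambda\le H$, that is, $\lambda\le\psi(x)\tau\le\psi(x)d(A)$.
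\end{proof}

\subsubsection{Accuracy in One Scan}
\begin{theorem}[$\ln N$-Approximation Guarantee]\label{thm:one}
With one scan and $O(Kn)$ words, Algorithm~\ref{alg:one} achieves, with probability at least $0.9$, the ratio
\[\Lambda+2\ln\Lambda+3,\qquad\text{where }\Lambda=\ln\big(3+N\ln(30L)/K\big).\]
\end{theorem}
\begin{proof}
Let $H=\alpha\tau$ and $\delta=1/(\alpha+3)$. We show that the output has density at least $\delta\lambda$. The loads and $\tau$ do not depend on the random choices. So the tuples have key at least $\tau$ independently, with probabilities $\min(1,\beta w_t(H)/\tau)$.

\emph{The sample fits.} For $h\ge0$, \eqref{eq:tau} gives $F_1(h)\le\tau|S_1(h)|$. Also $F_1'(h)=-|S_1(h)|$, except at finitely many points. Hence $F_1(h)\le F_1(0)e^{-h/\tau}\le\tau ne^{-h/\tau}$. Since $\Lambda\ge1$, we have $\alpha+3\le4\Lambda$. The expected number of keys that are at least $\tau$ is therefore at most
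\[\beta F_1(H)/\tau\le\beta ne^{-\alpha}\le48\,n\ln(30L)\,e^{-\Lambda}\le48Kn/N.\]
By Markov's inequality, all these tuples are kept, except with probability $0.048$. Below, $\tM$ is defined from all of them.

\emph{The sample is accurate.} Its mean is $M_H(S)=\sum_{t\subseteq S}w_t(H)\le M(S)\le\lambda|S|$. Each nonconstant term of $\tM(S)$ is at most $\tau/\beta\le\lambda/\beta$. By (F1), the inequality
\begin{equation}\label{eq:acc}
|\tM(S)-M_H(S)|\le\delta\lambda|S|
\end{equation}
fails with probability at most $2(30L)^{-|S|}$. Sets of size less than $N$ contain no tuple. For $j\ge N$, there are at most $(en/j)^j\le(eL)^j$ sets of size $j$. So \eqref{eq:acc} holds for all $S$, except with probability $2\sum_{j\ge2}(e/30)^j<0.02$.

\emph{The output is dense.} Each value receives mass at most $H$ below height $H$, so $M_H(S^*)\ge(\lambda-H)|S^*|$. By \eqref{eq:acc},
\[\tilde\tau+\alpha\tau\ge(1-\delta)\lambda=(\alpha+2)\delta\lambda.\]
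If $\tilde\tau<2\tau$, this gives $d(A)\ge\tau\ge\delta\lambda$. If $\tilde\tau\ge2\tau$, it gives $\tilde\tau\ge2\delta\lambda$, and then $d(\tilde A)\ge\tilde\tau-\delta\lambda\ge\delta\lambda$ by \eqref{eq:acc}.
\end{proof}

\subsubsection{Accuracy in a Few Scans}
\begin{theorem}[Approximation Scheme]\label{thm:few}
With $O(n)$ words and $O(\eps^{-2}\log(N/\eps))+\log^*L$ scans, Algorithm~\ref{alg:few} returns, with probability at least $0.99$, a set $S$ with
\[\rho_{ari}(S)\ge(1-\eps)\,\rho_{ari}(S^*).\]
\end{theorem}
\begin{proof}
If $(1+s)^2\tau\ge\lambda$, then $d(A)\ge(1-2s)\lambda$ and we are done. Assume otherwise, and let $\lambda_i=\max_{S\subseteq U_i}d(S)$. Lemma~\ref{lem:low}, with $H=(1+s)p\tau$, gives
\[\lambda_0\ge(1-s^{-1}a_0^{-4})\lambda\ge(1-s)\lambda.\]
Since $\psi(s^2/8)\le1+s$, Lemma~\ref{lem:high} gives $|U_0|\le n/(Na_0^4)\le n_0$. By construction, $|U_i|\le n_i$ for all later $i$. For $i=\log^*L$ we have $a_i>L\ge m$, so the last set $U_i$ is empty.

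Consider a round that draws a sample, and condition on the earlier rounds. Write $a=a_i\ge20$, and let $Q\subseteq U_i$ be nonempty with density $\lambda_i$. We claim that, except with probability $5e^{-a}$,
\begin{align}
|\tM(S)-M(S)|&\le\lambda|S|/a&&\text{for all }S\subseteq U_i\text{ with }|S|>n_{i+1},\label{eq:large}\\
|\tM(S)-M(S)|&\le\lambda|Q|/a&&\text{for all }S\subseteq Q.\label{eq:sub}
\end{align}
Each draw has mass $M(U_i)/m\le\lambda/a^4$. By (F1), a set of size $j$ violates \eqref{eq:large} with probability at most $2e^{-a^2j/3}$. For $j>n_{i+1}$, there are at most $(en_i/n_{i+1})^j\le e^{(4a+1)j}$ such sets. As $a^2/3-4a-1\ge a$, the total probability is at most $3e^{-a}$. Likewise, \eqref{eq:sub} fails with probability at most $2^{|Q|}\cdot2e^{-a^2|Q|/3}\le2e^{-a}$. This proves the claim.

Next we deduce that
\begin{equation}\label{eq:round}
\max(d(A_i),\lambda_{i+1})\ge\lambda_i-3\lambda/a.
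\end{equation}
Let $\varphi(S)=\tM(S)-z|S|$. Since $\varphi(A_i)\ge\varphi(\emptyset)=0$, \eqref{eq:large} gives $d(A_i)\ge z-\lambda/a$. This proves \eqref{eq:round} if $z\ge\lambda_i-2\lambda/a$. Otherwise let $Q'=Q\cap U_{i+1}$. Supermodularity and the optimality of $U_{i+1}$ give
\[\varphi(Q')\ge\varphi(Q)+\varphi(U_{i+1})-\varphi(Q\cup U_{i+1})\ge\varphi(Q).\]
By \eqref{eq:sub}, $M(Q')-z|Q'|\ge(\lambda_i-z-2\lambda/a)|Q|>0$. So $Q'$ is nonempty and $d(Q')\ge\lambda_i-2\lambda/a$, which again proves \eqref{eq:round}.

A round without a sample leaves $\lambda_i$ unchanged, and the last $\lambda_i$ is $0$. Chaining \eqref{eq:round}, the output has density at least
\[\lambda_0-3\lambda\sum_i1/a_i\ge(1-s-6/a_0)\lambda\ge(1-\eps)\lambda.\]
The failure probability is at most $\sum_i5e^{-a_i}<0.01$. Lemma~\ref{lem:cost} gives the resource bounds.
\end{proof}

\subsubsection{Theoretical Comparison with Earlier Methods}\label{sec:compare}
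With $\lceil4\ln L\rceil$ scans, Theorem~\ref{thm:det} gives a deterministic ratio below $2\le\theta N$. With the $N\log_\theta L$ scans allowed to \dcube, it gives $\psi((\ln\theta)/N)<\theta N$. Theorem~\ref{thm:few} reduces the dependence on the size of the tensor to an additive $\log^*L$, and it uses a factor $\eps^{-2}N\log n$ less memory than sampling. Its dependence on $1/\eps$ is quadratic, so on graphs with very small $\eps$ the method of \cite{ne} needs fewer iterations.

To compare Theorem~\ref{thm:one} with a bound in bits, suppose that the masses are integers. Round $\alpha$ and then $\beta$ up to integers, and round each level down to a multiple of $1/(N(\alpha+4))$. The result is an exact run on masses between $(1-\frac1{\alpha+4})w_t$ and $w_t$. Drawing each $\xi_t$ with $\lceil\log_2(100M(V))\rceil$ bits changes the sample with probability at most $0.01$. Thus words of $O(\log(nM(V)))$ bits suffice, and the ratio grows by $O(1)$. On the binary tensors below, a word has $O(\log n)$ bits.

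\section{Lower Bounds and Discussion}\label{sec:lb}
This section answers two questions.
\begin{itemize}
\item {\bf Q1. One Scan:} Can another single-scan method have a better ratio in the same memory?
\item {\bf Q2. Several Scans:} Can a constant number of scans remove the dependence on $N$?
\end{itemize}
Both proofs use a random input, so by averaging we may fix the coins of the algorithm.

\subsection{Building Blocks}
For a prime $P$, identify $\mathbb F_P$ with $\{0,\dots,P-1\}$. The first lemma gives many nearly orthogonal directions, and a coloring that will assign values to attributes.

\begin{lemma}[Directions]\label{lem:dir}
Let $1\le r\le b<P$, let $G=\mathbb F_P^{[b]\times\mathbb F_P}$, and let $\cF$ be the set of the $P^r$ polynomials over $\mathbb F_P$ of degree less than $r$. There are vectors $u_f\in G$ and linear maps $\phi_f:G\to\mathbb F_P$ for $f\in\cF$, and a linear map $\chi:G\to\mathbb F_P^{r+1}$, such that for $f\ne f'$:
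\begin{enumerate}
\item[(a)] $\phi_f(u_f)=b$ and $0\le\phi_f(u_{f'})<r$;
\item[(b)] $\chi(cu_f)\ne\chi(c'u_{f'})$ for all nonzero $c,c'\in\mathbb F_P$;
\item[(c)] $\phi_f(z)$ and $\phi_{f'}(z)$ are independent and uniform when $z\in G$ is uniform.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_f$ be the indicator of $\{(j,f(j)):j\in[b]\}$, and let $\phi_f(z)=\langle u_f,z\rangle$. Distinct polynomials agree at fewer than $r$ points, which gives (a). Put
\[\chi(z)=\Big(\sum_az_{1,a},\ \sum_aa\,z_{1,a},\ \dots,\ \sum_aa\,z_{r,a}\Big).\]
For $c\ne0$, the vector $\chi(cu_f)=c\,(1,f(1),\dots,f(r))$ determines $f$, which gives (b). In particular $u_f$ and $u_{f'}$ are linearly independent, which gives (c).
\end{proof}

The second lemma makes all small subtensors sparse. An algorithm then gains nothing by memorizing a small region.

\begin{lemma}[Tags]\label{lem:tag}
Suppose that $D$ of the attributes have $B\ge2$ values each. A \emph{tag} is a choice of one value from each of them. If $q\ge1$ and $2^D\ge m^2(4n)^q$, then there are $m$ distinct tags such that every nonempty $S\subseteq V$ with $|S|\le B/2$ contains fewer than $|S|/q$ of them.
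\end{lemma}
\begin{proof}
Choose the tags independently and uniformly. A set of size $j\le B/2$ contains a given tag with probability at most $2^{-D}$. It contains at least $j/q$ tags with probability at most $(m2^{-D})^{j/q}\le(4n)^{-j}$. Summing over all sets gives at most $1/3$. Some two tags coincide with probability at most $m^22^{-D}\le1/4$.
\end{proof}

\subsection{Q1. One Scan}
\begin{theorem}[Optimality of the Single-Scan Ratio]\label{thm:lb}
For every sufficiently large $N$ and every $K\ge1$, there are $N$ domains with $n$ values in total, $\ln n\le(\ln N)^8$, with the following property. If a single-scan algorithm with $Kn$ bits achieves ratio $\alpha$ with probability at least $1/2$ on every binary tensor over these domains with at most $n$ tuples, then
\[\alpha\ge\ln(N/K)-30\ln\ln N.\]
\end{theorem}

The hard stream has phases that live on nested sets. Most tuples based in the innermost set have just one main value outside it, their \emph{escape}. A dense output must contain many escapes, but which value is the escape is revealed only after the tuple has passed.

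\begin{proof}
\emph{Parameters.} Let $g=\lceil\ln N\rceil$ and $\Delta=\ln(N/K)-29\ln g$. We may assume $\Delta\ge1$, since otherwise the claimed bound is below $1$. Choose a prime $P\in[g^3,2g^3]$, and let $r$ be the largest integer with $P^{r+1}\le N/2$. Put
\[b=g^2,\quad\gamma=b/P,\quad W=\lceil1/\gamma\rceil,\quad k=\lfloor\Delta/\gamma\rfloor,\quad q=g^3,\quad D=g^{12}.\]
Then $r\le g$, $\Delta\le g$, $\gamma\le1/g$, $W\le2g$ and $k\le2g^2$. Apply Lemma~\ref{lem:dir}, noting that $|\cF|\ge N/(8g^6)$. Let $X=G^k$.

For $x\in X$, $i\in[k]$ and $f\in\cF$, let $c$ be the least positive integer with $\phi_f(x_i+cu_f)<b$. Each step adds $b$ modulo $P$, so $c\le W$. Let $y_i(x,f)$ be $x$ with $x_i$ replaced by $x_i+cu_f$.

\emph{The tensor.} Draw $f_1,\dots,f_k\in\cF$ and tables $\sigma_1,\dots,\sigma_k:X\times\cF\to[q]$, all independently and uniformly. Define
\[X_i=\{x\in X:\phi_{f_j}(x_j)\ge b\text{ for all }j\le i\}.\]
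Whatever the draw, $|X_k|=(1-\gamma)^k|X|\ge e^{-k\gamma(1+\gamma)}|X|\ge e^{-\Delta-1}|X|$.

The \emph{main values} are the pairs $(y,a)\in X\times[q]$. Divide them among $P^{r+1}$ attributes according to $\sum_i\chi(y_i)$. Another $D$ attributes are tag attributes, with $B=\lceil|X_k|/D\rceil$ values each. Add attributes to reach $N$, and give each non-tag attribute one dummy value. The tag values and dummies number at most $|X_k|+N\le2|X_k|$. Hence $q|X|\le n\le(q+2)|X|$ and $\ln n=O(g^7\ln g)$. By Lemma~\ref{lem:tag} with $m=k|X|\le n$, we can fix in advance a tag for each pair $(i,x)$.

The stream has $k$ phases. In phase $i$, there is a tuple $t_{i,x}$ of mass $1$ for each $x\in X_{i-1}$. It consists of its tag, the values
\[\big(y_i(x,f),\,\sigma_i(x,f)\big)\qquad(f\in\cF),\]
and dummies in all remaining attributes. By Lemma~\ref{lem:dir}(b), the displayed values lie in distinct attributes. The one with $f=f_i$ is the escape $e_{i,x}$. Phase $i$ depends only on $\sigma_i$ and $f_{<i}$.

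\emph{A dense subtensor exists.} Take $X_k\times[q]$, all tag values and dummies, and the escapes $e_{i,x}$ with $i\in[k]$ and $x\in X_k$. This set has size at most $(q+2+k)|X_k|$.

Let $x\in X_k$ satisfy $\phi_{f_i}(x_i)<P-Wr$. For $f\ne f_i$, moving from $x$ to $y_i(x,f)$ increases $\phi_{f_i}(x_i)$ by a nonnegative amount less than $Wr$. So $y_i(x,f)\in X_k$, and $t_{i,x}$ lies in our set. For each $i$, the excluded fraction of $X_k$ is $Wr/(P-b)=O(1/g)$. Therefore
\begin{equation}\label{eq:plant}
\lambda\ge(1-O(1/g))\,k/q.
\end{equation}

\emph{The memory says little about the escapes.} Let $m_i$ be the memory after phase $i$, and let $Z_i=\sigma_i(\cdot,f_i)$. Write $\mathbf m$, $\mathbf f$ and $Z$ for the three sequences. Given $(m_{<i},\mathbf f)$, the state $m_i$ is a function of $\sigma_i$, which is uniform and independent of the other tables. Moreover, $f_{\ge i}$ is independent of $(\sigma_i,m_{\le i},f_{<i})$. These two facts, followed by (F2), give
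\[I(Z;m_i\mid m_{<i},\mathbf f)=I(Z_i;m_i\mid m_{<i},\mathbf f)=\frac1{|\cF|}\sum_{f\in\cF}I\big(\sigma_i(\cdot,f);m_i\mid m_{<i},f_{<i}\big)\le\frac{Kn}{|\cF|}.\]
The variable $Z$ is uniform and independent of $\mathbf f$. By the chain rule,
\begin{equation}\label{eq:info}
I(Z;\mathbf m,\mathbf f)\le kKn/|\cF|=O(g^{11}K|X|/N).
\end{equation}

\emph{The output is sparse.} Let $S$ be the output, and let $Y$ count the tuples whose escape lies in $S$. Then $M(S)\le Y$. Let $\mathcal E$ be the event that $|S|>B/2$ and $Y\ge(1+1/g)W|S|/q$.

A point $y$ equals $y_i(x,f_i)$ for at most $W$ tuples $t_{i,x}$. Indeed, $y\in X_{i-1}\setminus X_i$ determines $i$, and then $c$ determines $x$. Now fix $(\mathbf m,\mathbf f)$, which fixes $S$, and redraw $Z$ uniformly. Then $Y$ is a sum of independent indicators with mean at most $W|S|/q$. By (F1), the probability of $\mathcal E$ under the product of the marginals is at most
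\[2\exp\big(-B/(6qg^2)\big)\le2\exp\big(-\Omega(g^{12}K|X|/N)\big).\]
Since $|X|\ge N$, (F3) and \eqref{eq:info} give $\Pr[\mathcal E]=O(1/g)$.

If $|S|\le B/2$, the tags ensure that $d(S)<1/q$. So outside $\mathcal E$ we always have $d(S)\le(1+1/g)W/q$. With \eqref{eq:plant}, this gives
\[\alpha\ge(1-O(1/g))\frac kW\ge(1-O(1/g))\frac{\Delta-\gamma}{1+\gamma}\ge\Delta-O(1),\]
which is at least $\ln(N/K)-30\ln\ln N$ for large $N$.
\end{proof}

Theorems~\ref{thm:one} and~\ref{thm:lb} agree up to an additive $O(\log\log n)$ for all $1\le K\le N$. At one end of this range, a constant ratio requires $Nn/\mathrm{polylog}\,N$ bits, so the factor $N$ in the memory of sampling is essentially necessary. At the other end, consider algorithms with $n(\ln n)^C$ bits. Taking $K=(\ln N)^{8C}$ shows that their ratio is at least $\ln N-O(\log\log N)$. Theorem~\ref{thm:one} with $K=\ln(30L)$ achieves $\ln N+O(\log\log N)$.

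\subsection{Q2. Several Scans}
\begin{theorem}[No Constant Ratio in Constantly Many Scans]\label{thm:multi}
Fix positive integers $p$, $\alpha$ and $C$. For infinitely many $N$ there are $N$ domains, with $n$ values in total, such that no $p$-scan algorithm with $n(\ln n)^C$ bits achieves ratio $\alpha$ with probability at least $1/2$ on every binary tensor over them.
\end{theorem}
\begin{proof}
\emph{Parameters.} The stream has $k=8\alpha$ segments. Let $J=(2p+1)\binom k2$. Split $[J]$ into blocks of $2p+1$ consecutive indices, one block for each pair of segments. Within a block, the later segment \emph{owns} positions $1,3,\dots,2p-1$, and the earlier one owns positions $2,4,\dots,2p$. The last position has no owner.

Fix integers $W_J,\dots,W_1$ with $W_j\ge4Jk^3\prod_{i>j}(4W_i)$. These are constants; asymptotics refer to an integer $r\to\infty$. Put $r_J=r$, $r_j=r_{j+1}^3$ and $b_j=W_jr_j$. Choose primes $P_j\in[2W_jb_j,4W_jb_j]$, and let $\gamma_j=b_j/P_j$. Lemma~\ref{lem:dir} supplies $G_j$, $\cF_j$ and $\chi_j$. Let $X=G_1\times\dots\times G_J$, and write $G_{\le j}$ and $G_{>j}$ for the partial products. Since $\ln|G_j|=O(r_j^2\ln r_j)$,
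\begin{equation}\label{eq:sizes}
\ln|X|=r^{O(1)},\qquad|G_{>j}|=2^{o(r_j)},\qquad|\cF_j|\ge2^{r_j}.
\end{equation}

\emph{Pointers.} For each owned $j$, draw an independent uniform table $T_j:G_{\le j}\times\cF_j\to\cF_{j+1}$. For $x\in X$, let $f_j(x)$ be the zero polynomial if $j$ is first in its block, and let $f_{j+1}(x)=T_j(x_{\le j},f_j(x))$ if $j$ is owned. Say that $x$ \emph{passes} $j$ if $\phi_{f_j(x)}(x_j)<b_j$. As $f_j(x)$ depends only on $x_{<j}$, the set $X^*$ of points passing every index has size exactly $|X|\prod_j\gamma_j$.

\emph{The tensor.} One attribute has domain $X$. For each owned $j$, let $q_j=\lceil|G_{>j}|/W_j\rceil$ and create the values $\{j\}\times G_{\le j}\times[q_j]$. Divide them among $P_j^{r_j+1}$ new attributes according to $\chi_j$ of their $G_j$-coordinate, and give each of these attributes a dummy. Fix an injection $x_{>j}\mapsto(c,a)\in[W_j]\times[q_j]$, and put
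\[e_j(x,f)=(j,\ x_{<j},\ x_j+cu_f,\ a).\]
Add $D=\lceil\ln^2|X|\rceil$ tag attributes with $B=\lceil|X^*|/D\rceil$ values each. Then $n=O(|X|)$, and there are at most $2|X^*|$ tag values and dummies. Fix $k|X|$ tags by Lemma~\ref{lem:tag} with $q=1$.

Each segment has one tuple for every $x$ that passes the first index of every block. The tuple contains $x$ and its own tag. For each $j$ owned by the segment, it also contains $e_j(x,f)$ for all $f\in\cF_j$ with
\[\phi_{T_j(x_{\le j},f)}(x_{j+1})\ge b_{j+1}.\]
These values lie in distinct attributes by Lemma~\ref{lem:dir}(b), and dummies fill the rest. Each segment thus depends only on its own tables. The tuple of the owner of $j$ contains $e_j(x,f_j(x))$ exactly when $x$ fails $j+1$.

\emph{A dense subtensor exists.} Consider the $k|X^*|$ tuples with $x\in X^*$. Every $e_j(x,f)$ in them has $f\ne f_j(x)$, so $\phi_{f_j(x)}(x_j+cu_f)<b_j+W_jr_j=2b_j$. For a given $j$, the number of such values is at most
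\[2\gamma_1\cdots\gamma_j\,|G_{\le j}|\,q_j\le\frac{4|X^*|}{W_j\prod_{i>j}\gamma_i}\le\frac{|X^*|}J.\]
These tuples therefore use at most $4|X^*|$ values, and $\lambda\ge k/4=2\alpha$.

\emph{Dense sets must pass last indices.} Charge each tuple to one of its values as follows. If its segment owns an index $j$ such that $x$ passes $j$ and fails $j+1$, choose one such $j$ and charge $e_j(x,f_j(x))$. Otherwise charge $x$.

A value of the first kind is charged at most once. It determines $j$ and $x_{<j}$, hence $f=f_j(x)$. Then $\phi_f(x_j+cu_f)\in[cb_j,(c+1)b_j)$ determines $c$, which determines $x_j$ and, with $a$, also $x_{>j}$. If two segments both charge $x$, then $x$ passes every index of their common block. Hence, for every $S$,
\begin{equation}\label{eq:charge}
M(S)\le|S|+k\sum_{j\text{ last in a block}}|\{x\in S\cap X:x\text{ passes }j\}|.
\end{equation}

\emph{The last pointers stay hidden.} Fix a block, and condition on the tables of all other blocks. Let $m_1,\dots,m_{2p}$ be the successive memory states at the ends of the block's two segments. They determine the output $S$. Let $x\in X$ be uniform and independent of the tables. For position $i$ of the block, with index $j$, write $z_i=f_j(x)$ and, if $i\le2p$, $\pi_i=T_j(x_{\le j},\cdot)$. Thus $z_{i+1}=\pi_i(z_i)$.

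Put $Y_i=(x,m_{\le i},z_{\le i})$. Let $\delta_i$ be the expected total variation distance from uniform of $z_{i+1}$ given $Y_i$. We have $\delta_1=0$, since $m_1$ does not depend on the later segment.

The pair $(m_{i+1},z_{i+1})$ is a function of $Y_i$ and the tables of the owner of position $i$. By induction, the tables of the two segments are independent given $Y_i$. The row $\pi_{i+1}$ belongs to the other segment, so its law given $Y_{i+1}$ equals its law given $Y_i$. Thus $\delta_{i+1}$ is the expected distance from uniform of the entry $\pi_{i+1}(f)$ given $Y_i$, evaluated at $f=z_{i+1}$. Evaluating it at a uniform $f$ instead changes this expectation by at most $\delta_i$. Let $j$ be the index at position $i+1\le2p$. Pinsker's inequality, Jensen's inequality and (F2) give
\[\delta_{i+1}\le\delta_i+\sqrt{I(\pi_{i+1};Y_i)/|\cF_j|}.\]
The table $T_j$ has $|G_{\le j}|$ independent rows, of which $x$ selects one uniformly. Also, $z_{\le i}$ takes $r^{O(1)}$ bits. By (F2) and \eqref{eq:sizes},
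\[I(\pi_{i+1};Y_i)\le\frac{2pn(\ln n)^C}{|G_{\le j}|}+r^{O(1)}=2^{o(r_j)}.\]
Consequently $\delta_{2p}\le2^{-\Omega(r)}$.

\emph{The output is sparse.} Now let $j$ be the last index of the block. By Lemma~\ref{lem:dir}(c), the fraction of $f\in\cF_j$ with $\phi_f(x_j)<b_j$ has mean $\gamma_j$ and variance at most $1/|\cF_j|$. So $\Pr[x\text{ passes }j\mid x,m_{\le2p}]$ differs from $\gamma_j$ by at most $\delta_{2p}+|\cF_j|^{-1/2}$ in expected absolute value. Summing over $x\in S\cap X$ gives
\[\mathbb E\left[\mathbf 1_{|S|>B/2}\,\frac{|\{x\in S\cap X:x\text{ passes }j\}|}{|S|}\right]\le\gamma_j+\frac{2|X|}B\,2^{-\Omega(r)}\le\frac1{2k^3}+o(1),\]
because $|X|/B=r^{O(1)}$. Sets with $|S|\le B/2$ have density less than $1$ by the tags. There are fewer than $k^2/2$ blocks, so \eqref{eq:charge} and Markov's inequality give $\Pr[d(S)\ge2]\le1/4+o(1)$. Since $\lambda\ge2\alpha$, the algorithm succeeds with probability less than $1/2$ for large $r$. Finally, $N\to\infty$ as $r\to\infty$.
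\end{proof}

\section{Conclusion}\label{sec:concl}
We have strengthened the $\theta N$-approximation guarantee of \dcube within the same $O(n)$ memory.
\begin{itemize}
\item {\bf Nearly Exact:} Ratio $1+\eps$ takes $O(\eps^{-2}\log(N/\eps))+\log^*L$ scans (Theorem~\ref{thm:few}).
\item {\bf Optimal in One Scan:} The best single-scan ratio is $\ln N\pm O(\log\log n)$, and multiplying the memory by $K\le N$ lowers it by $\ln K$ (Theorems~\ref{thm:one} and~\ref{thm:lb}).
\item {\bf Necessarily Order-Dependent:} No constant number of scans gives a constant ratio for all $N$ (Theorem~\ref{thm:multi}).
\end{itemize}
Our results are theoretical and concern the arithmetic average mass. We have not determined whether a constant ratio requires as many as $\Omega(\log N)$ scans.

\end{document}
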